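# Low-Rank Matrix Approximation in Linear Time from a Linear Number of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rank $k$ approximation of a matrix $M\in[0,1]^{m\times n}$, $m\le n$, whose entries are revealed independently with probability $\delta$. A constant number of entries per column suffices for any fixed accuracy, but spectral methods then sweep through the data about $\log m$ times. We remove this logarithm. Our algorithm, LLA (Linear-time Low-rank Approximation), runs in $O(\delta kmn)$ time even when $\delta m$ is a constant. For fixed $k$ and $\varepsilon$, and for every $M$, it finds a rank $k$ matrix whose mean-square error is within $\varepsilon$ of the best possible, using $O(n)$ entries, $O(n)$ words of memory and $O(n)$ operations. All three orders are optimal. The same method recovers communities in the stochastic block model in $O(n)$ time at constant average degree, when the signal is strong enough. LLA is a subspace iteration in which almost all coordinates are repeatedly erased. It captures the singular values above a constant times $(\delta m)^{-1/4}\sqrt{mn}$. We show that two natural approaches to linear time fail below this level.

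## 1 Introduction

We consider the problem of estimating the best rank $k$ approximation $M^{(k)}$ of a matrix $M\in[0,1]^{m\times n}$, $m\le n$, from a random sample of its entries. Each position is revealed independently with probability $\delta$, and the algorithm has no control over the sample. The revealed values may be noisy: we only require that they are independent, lie in $[0,1]$, and have means $M_{ij}$. We write $D=\delta m$ for the expected number of observations per column.

Yun, Lelarge and Proutiere [YLP15] sought an algorithm that spends a constant number of operations on each observed entry and needs no more memory than its output. Their algorithm, SLA, achieves this when $D\ge\log^4m$, so its best running time is $O(kn\log^4m)$. Statistically, a large constant $D$ is enough [KMO10]. At that density, however, the graph of observed positions has logarithmic diameter. The power method starts with a squared correlation of order $1/m$ with the signal and gains a constant factor per sweep. To our knowledge, the best running times proved in this regime are of order $n\log n$ for square matrices.

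In this paper we show that linear time is possible. Our algorithm, LLA, still multiplies by the sampled matrix many times. But it inserts sparse random masks between the multiplications, so that all of them together cost as much as a constant number of sweeps. Theorems 6 and 8 give the following guarantee. When $C\le D\le\exp(c\sqrt{\log m})$ and $k\le\sqrt D$, with probability $1-O(D^{-1/2})$, LLA runs in $O(\delta kmn)$ time and returns a rank $k$ matrix $\hat M^{(k)}$ with

$$\frac{\|M^{(k)}-\hat M^{(k)}\|_F^2}{mn}=O\left(k\left(\frac{s_{k+1}^2(M)}{mn}+\frac1{\sqrt{\delta m}}\right)\right).\tag{1}$$

If $s_k(M)\ge CD^{-1/4}\sqrt{mn}$, the last term improves to $1/(\delta m)$, the rate of the exact truncated SVD. Denser samples can be thinned to meet the upper bound on $D$.

With a wider block of vectors, no assumption on the spectrum is needed (Corollary 7). For every $M$ with $m$ large enough, $O(nk^2/\varepsilon^2)$ entries and $O(nk^3/\varepsilon^3)$ operations give

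$$\|M-\hat M^{(k)}\|_F^2\le\|M-M^{(k)}\|_F^2+\varepsilon mn.\tag{2}$$

For fixed $k$ and $\varepsilon$, the sample size, memory and time are all $O(n)$. None of these orders can be lowered: with $o(n)$ entries most columns are never seen, and the output has $k(m+n)$ coordinates. The entries are read once, in any order.

Spectral methods with $\log m$ sweeps reach singular values of order $D^{-1/2}\sqrt{mn}$, whereas LLA stops at $D^{-1/4}\sqrt{mn}$. Theorem 9 shows that the exponent $1/4$ is a barrier for two classes of estimators. We do not prove a superlinear lower bound for all algorithms.

The method also yields a linear-time community detection algorithm, described in the supplementary material.

**Notations.** We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, and $\|A\|_2$, $\|A\|_F$ for its operator and Frobenius norms. $A^i$ is its $i$-th row, $A_{(B)}$ its restriction to the columns in $B$, $A^+$ its pseudo-inverse and $\mathrm{diag}(A)$ its diagonal part. $\mathrm{span}(A)$ is its column space, and $\mathrm{orth}(A)$ is an orthonormal basis of that space. We set $\mathrm{sym}(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. For an adjacency matrix $G$, $\mathrm{Trim}(G,d)$ is obtained by deleting all edges at vertices of degree larger than $d$. A *mask* of density $\rho$ is a diagonal matrix $S$ with independent Bernoulli($\rho$) diagonal entries, and $|S|$ is its number of ones. The symbol $\preceq$ denotes the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line. An arithmetic operation, a memory access, or a uniform, geometric or Gaussian draw costs one unit of time. As in [YLP15], we do not analyze rounding errors.

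## 2 Related Work

Computing a low-rank approximation from randomly sampled entries goes back to [AM07]. Trimming extends the approach to constant $D$ [FO05, KMO10, LLV17]. These results need the leading singular vectors of the sparse sample. Subspace iteration and Krylov methods find them with $O(\log m)$ block products [HMT11, MM15], and a logarithmic number is necessary in general when the matrix is accessed only through such products [SER18]. LLA evaluates most of its products on very few coordinates.

We first compare (1) with [YLP15], where the bound is $O(k^2(s_{k+1}^2(M)/(mn)+\log m/\sqrt{\delta m}))$ and requires $\delta m\ge\log^4m$. We keep the time $O(\delta kmn)$, remove the logarithms from the error and the sampling rate, and save a factor $k$. We also need no assumption on the order of arrival. SLA has a smaller failure probability, and its memory stays $O(k(m+n))$ as $D$ grows, whereas LLA stores the sample.

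Subsampled power iteration [FPV15] runs in time linear in the number of samples, but needs a logarithmic factor more of them. The completion algorithm of [KLLST23] is almost linear, with overheads that grow with the dimension. The work [GLZ17] reports $O(n\log^2(1/\varepsilon))$ time for alternating minimization on well-conditioned low-rank matrices sampled along random regular graphs. It is initialized with a truncated SVD of a sparse matrix, and we know of no earlier proof that such an initialization can be obtained in $O(n)$ operations. The problem is easier when the algorithm may request whole rows and columns [FKV04].

For the sparse block model, detection down to the Kesten–Stigum threshold takes $O(n\log n)$ time [AS18]. At large signal strength, comparing the neighborhoods of two vertices gives a running time close to linear [AS15]. A related comparison is used for matrix estimation in [BCLS17].

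Two ingredients of LLA are known. The first is random sparsification of the iterates, used in fast randomized iteration and its subspace version [LW17, GWBW22]. The second is the evaluation of a matrix power by exploring from both ends, used in [AS15, BL15] and in spectral clustering oracles [GKLMS21]. Our coarse-to-fine schedule is reminiscent of multilevel partitioning [KK98], and we normalize the iterates as in analyses of streaming PCA [AL17]. What we add is a combination of these ideas with linear total cost, and a proof that the signal survives every erasure.

## 3 Linear-time Low-rank Approximation Algorithm

---

**Algorithm 1** Linear-time Low-rank Approximation (LLA)

**Input:** observed entries, $\delta$, rank $k$, and width $\kappa$ with $k\le\kappa\le\sqrt D$ (by default $\kappa=k$)

1. $G\leftarrow$ replace each observed value $v$ by a Bernoulli($v$) variable, and put $0$ elsewhere
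2. $B\leftarrow$ a uniformly random set of $m$ columns
3. $A\leftarrow\mathrm{Trim}(\mathrm{sym}(G_{(B)}),4D)$
4. $\bar G\leftarrow$ the upper right $m\times n$ block of $\mathrm{Trim}(\mathrm{sym}(G),2\delta(m+n))$
5. $Q\leftarrow\mathrm{MSI}(A,4D,4\kappa+1)$
6. $\hat U\leftarrow\mathrm{orth}(\text{first }m\text{ rows of }Q)$

**Output:** $\hat M^{(k)}$, the best rank $k$ approximation of $\delta^{-1}\hat U\hat U^\top\bar G$, in factored form

---

**Algorithm 2** Masked Subspace Iteration (MSI)

**Input:** a symmetric $N\times N$ matrix $A$, a degree bound $d$, a block size $p$

1. $h\leftarrow\lceil\log_2(d\log N)\rceil$ and $J\leftarrow2^h+h$
2. For $j=0,\dots,J$: $h_j\leftarrow\min(h,J-j)$, and $S_j\leftarrow$ an independent mask of density $\rho_j=(2d)^{-h_j}$
3. $Y_0\leftarrow S_0\Omega$, where $\Omega$ is an $N\times p$ standard Gaussian matrix
4. For $j=1,\dots,J$: $t_j\leftarrow h_{j-1}+h_j+2$ and $Y_j\leftarrow\mathrm{orth}(S_jA^{t_j}Y_{j-1})$, evaluated as in §3.4

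**Output:** $Q=\mathrm{orth}(A^2Y_J)$

---

The algorithm has three steps.

1. The first step (Lines 1–4 of LLA) turns the observations into a symmetric matrix of bounded degree.
2. The second step (Line 5) finds a small subspace that captures the leading eigenvectors of this matrix. This is where the logarithm is saved.
3. The third step projects the sample on that subspace.

We analyze the steps in turn. The proofs are in Appendix A.

### 3.1 Step 1: Building a matrix of bounded degree

The entries of $G$ are independent Bernoulli variables with means $\delta M_{ij}$. Hence $\mathrm{sym}(G)$ is a random graph, and so is $\mathrm{sym}(G_{(B)})$ given $B$. After trimming, such graphs are close to their means.

**Lemma 1** *There is a constant $c_0\ge1$ with the following property. Let $G$ be a graph on $N$ vertices with independent edges of probabilities at most $d/(2N)$, where $d\ge1$. With probability $1-O(N^{-1/2})$, $\|\mathrm{Trim}(G,d)-\mathbb EG\|_2\le c_0\sqrt d$.*

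The second step uses only three deterministic properties of its input. Let $h$ be as in Algorithm 2, and suppose that $d\ge6$ and $d^{2h+2}\le N/4$. We call a symmetric $N\times N$ matrix $A$ *$(d,\mu)$-admissible* if

- (i) each row has at most $d$ non-zero entries;
- (ii) $\sum_{i:\,s_i(A)>\mu}s_i^2(A)\le4d\mu^2$;
- (iii) $\|A^te_i\|\le\mu^t$ for every coordinate vector $e_i$ and every $t\le2h+2$.

Here $\mu$ is the noise level. Property (ii) says that few eigenvalues exceed it, and (iii) says that they cannot be seen near any single coordinate.

**Lemma 2** *Let $d\ge6$, $d^{2h+2}\le N/4$ and $\mu\ge\sqrt d$. Let $A$ be the adjacency matrix of a graph with degrees at most $d$. If $\|A-L\|_2\le\mu/2$ for a matrix $L$ with $|L_{ij}|\le d/N$, then $A$ is $(d,\mu)$-admissible.*

### 3.2 Step 2: Estimating the leading eigenvectors

Consider an eigenvalue $\lambda>\mu$. One multiplication by $A$ reduces the energy of the noise, relative to the signal, by a factor $(\lambda/\mu)^2$. A mask of density $\rho$ increases it by about $1/\rho$.

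In exchange, the mask makes about $\log_d(1/\rho)$ multiplications cheap on *each* side of it. After the mask, the vector is sparse. Before the mask, few of its coordinates are needed. The exchange is profitable when $(\lambda/\mu)^4>d$.

MSI repeats this exchange with very sparse masks until the initial noise has disappeared. It then makes the masks denser, one level at a time, ending with $S_J=I$. The mask $S_j$ accounts for a fraction of order $2^{-h_j}$ of a sweep, and

$$\sum_{j=0}^J2^{-h_j}\le3.\tag{3}$$

The difficulty is that the early iterates consist almost entirely of noise, so a mask might destroy the little signal they contain. We therefore control the covariance of the noise first, and its norm afterwards. Let $A$ be admissible, and fix $r\ge1$ such that

$$p\ge2r+1,\qquad s_r(A)\ge2d^{1/4}\mu,\qquad s_{r+1}(A)\le(1-1/d)\,s_r(A).\tag{4}$$

Let $U$ consist of orthonormal eigenvectors for the $r$ eigenvalues of largest modulus, so that $AU=U\Lambda$ with $\Lambda$ diagonal. Put $T=(I-UU^\top)A/s_r(A)$.

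**Lemma 3** *There are events $\mathcal E_0\supset\dots\supset\mathcal E_{J-1}$, with $\mathbb P(\mathcal E_{J-1})\ge1-C/\sqrt d$, and random $N\times r$ matrices $Z_1,\dots,Z_J$, with $U^\top Z_j=0$, such that the following holds. On $\mathcal E_{j-1}$, the columns of $U+Z_j$ lie in $\mathrm{span}(A^{t_j}Y_{j-1})$. Outside $\mathcal E_{j-1}$, $Z_j=0$. Moreover,*

$$\mathbb E[Z_jZ_j^\top]\preceq4\,T^{2(t_1+\dots+t_j)}+\frac6d\,T^{2t_j}.$$

The trace of this bound may be of order $N$. The next lemma removes the dependence on the dimension.

**Lemma 4** *The matrices constructed in the proof of Lemma 3 satisfy $\mathbb E\|TZ_J\|_F^2\le8/\sqrt d$.*

The gap required in (4) is so small that it can be dropped at the price of a factor two.

**Theorem 5** *Let $A$ be $(d,\mu)$-admissible. Suppose that $p\ge2\ell+1$ and $s_\ell(A)\ge2d^{1/4}\mu$. With probability at least $1-C/\sqrt d$, the output of MSI satisfies*

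$$\|(I-QQ^\top)A\|_2\le4\,s_{\ell+1}(A).$$

### 3.3 Step 3: Estimating the low-rank approximation of $M$

The normalized Gram matrices of $M$ and $M_{(B)}$ are close. A subspace that captures $M_{(B)}$ therefore captures $M$, and it remains to project the sample on it.

**Theorem 6** *There are constants $c,c_1,C$ such that the following holds. Let $m\le n$, $C\le D\le\exp(c\sqrt{\log m})$ and $k=\kappa\le\sqrt D$. Let $\ell$ be the number of indices $i\le\kappa$ with $s_i(M)\ge c_1D^{-1/4}\sqrt{mn}$. With probability at least $1-C/\sqrt D$,*

$$\|M-\hat M^{(k)}\|_2\le9\,s_{\ell+1}(M)+C\sqrt{mn/D}.$$

The matrix $M^{(k)}-\hat M^{(k)}$ has rank at most $2k$, so its squared Frobenius norm is $O(k(s_{\ell+1}^2(M)+mn/D))$. Since $s_{\ell+1}(M)\le\max(s_{k+1}(M),c_1D^{-1/4}\sqrt{mn})$, we obtain (1). The improved rate is the case $\ell=k$.

**Corollary 7** *For the same range of $D$, let $k\le\kappa=\lfloor\sqrt D\rfloor$. For every $M\in[0,1]^{m\times n}$, with probability at least $1-C/\sqrt D$,*

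$$\|M-\hat M^{(k)}\|_F^2\le\|M-M^{(k)}\|_F^2+C\frac{k}{\sqrt D}\,mn.$$

Taking $D$ of order $k^2/\varepsilon^2$ gives (2). The failure probability can be reduced without more data. If we run MSI $q$ times and use the sum of the resulting subspaces, one successful run is enough. The failure probability becomes $(C/\sqrt D)^q+O(m^{-1/2})$.

### 3.4 Required Memory and Running Time

**Required memory.** We store $A$ and $\bar G$ as adjacency lists. MSI uses a constant number of $N\times p$ arrays, initialized to zero once. We keep lists of the rows that are written, and clear only those rows after use. Masks are generated as lists by geometric jumps, in time $O(1+|S_j|)$.

**Running time.** We evaluate $S_jA^{t_j}Y_{j-1}$ in two halves.

*Forward half.* We compute $W=A^{h_{j-1}+1}Y_{j-1}$ by pushing each non-zero row to its neighbors. After $i$ products there are at most $|S_{j-1}|d^i$ non-zero rows. The cost is $O(p|S_{j-1}|d^{h_{j-1}+1})$.

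*Backward half.* Let $F_0$ be the support of $S_j$, and let $F_{i+1}$ be the set of neighbors of $F_i$, so that $|F_i|\le|S_j|d^i$. For $i=h_j,\dots,0$, we compute the rows of $A^{h_j+1-i}W$ indexed by $F_i$. Each is a combination of at most $d$ rows already available. The cost is $O(p|S_j|d^{h_j+1})$.

*Total.* Let $\Xi=\sum_j|S_j|d^{h_j}$. By (3), $\mathbb E\Xi\le3N$ and $\mathrm{Var}(\Xi)\le3Nd^h\le3N^{3/2}$. Hence $\Xi\le4N$ with probability at least $1-3/\sqrt N$. On this event the products cost $O(pdN)$, the orthonormalizations cost $O(p^2N)$, and the lists take $O(N)$ words. The loop overhead is $O(Jh)=O(N)$.

The rest of LLA consists of reading and trimming the sample, computing $\hat U^\top\bar G$, and an SVD of a matrix with $O(\kappa)$ rows. These take $O(\kappa\delta mn+\kappa^2n)$ operations, and $\kappa\le D$. We have shown:

**Theorem 8** *For $D$ as in Theorem 6 and $\kappa\le\sqrt D$, with probability $1-O(m^{-1/2})$, LLA uses $O(\delta mn)$ words of memory and $O(\delta\kappa mn)$ operations.*

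The saving does not come from very large numbers. Between two orthonormalizations, entries grow by a factor of at most $d^{2h+2}\le N$.

### 3.5 Weaker Singular Values

We now examine the exponent $1/4$. Let $m=n$ and $1\le D\le n$. Give each row and each column an independent uniform sign $\xi_a$, and let $M_{ab}=(1+\theta\xi_a\xi_b)/2$. Then $s_2(M)\approx\theta n/2$.

Each revealed value is Bernoulli($M_{ab}$), which we recode as a label $y_{ab}=\pm1$ of mean $\theta\xi_a\xi_b$. Let $\Gamma$ be the graph of observed positions, trimmed at degree $4D$. The quality of an estimator $f_{ab}$ of $\xi_a\xi_b$ is

$$q_{ab}=\mathbb E[f_{ab}\,\xi_a\xi_b]^2\big/\mathbb E[f_{ab}^2],$$

where expectations are conditional on $\Gamma$ and $0/0=0$.

One way to seek linear time is to solve a small subproblem first. Another is to pass messages according to a well-chosen *schedule*, that is, a sequence of edges of $\Gamma$ with repetitions allowed. A self-avoiding path *respects* the schedule if its edges, read from one of its ends, form a subsequence of it. A *path estimator* is a linear combination of the products $\prod_{e\in\pi}y_e$ over such paths $\pi$ joining $a$ and $b$. Sums over self-avoiding paths are the usual idealization of linearized belief propagation [HS17]. Below, all sets, schedules and coefficients may depend on $\Gamma$, but not on the labels.

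**Theorem 9** *Let $0<\theta\le cD^{-1/4}$. With probability $1-O(n^{-1/2})$, $\Gamma$ has the following properties.*

*(a) Let $V$ contain at most $n/\sqrt D$ vertices, and let the $f_{ab}$ be arbitrary functions of the labels on the edges of $\Gamma$ inside $V$. For all non-empty sets $V_1,V_2\subset V$ of rows and of columns, the average of $q_{ab}$ over $V_1\times V_2$ is at most $2/\sqrt{|V_1||V_2|}$.*

*(b) For path estimators along a schedule of length $K$, the average of $q_{ab}$ over all entries is at most $\frac4n\,2^{4K\sqrt D/n}$.*

Thus, for constant $D$ and $D^{-1/2}\ll\theta\ll D^{-1/4}$, spectral methods succeed, but no small subproblem can be solved on its own, and path estimators need schedules of length $\Omega(n\log n)$.

## 4 Conclusion

For any fixed rank and accuracy, a bounded matrix can be approximated from a linear number of random entries in linear time and memory. The logarithmic number of multiplications in spectral methods need not translate into a logarithmic number of sweeps through the data. Whether any algorithm achieves linear time for singular values between $D^{-1/2}\sqrt{mn}$ and $D^{-1/4}\sqrt{mn}$ remains open.

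# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

We use the main concentration theorem of [LLV17].

**Proposition 10 ([LLV17])** *Let $G$ be a graph on $N$ vertices with independent edges of probabilities $p_{ij}$, and let $d_*=N\max p_{ij}$. With probability at least $1-1/N$, the following holds. Choose any set of at most $10N/d_*$ vertices, and reduce the weights of the edges incident to it in any way. If the resulting graph $G'$ has maximum degree $d'$, then $\|G'-\mathbb EG\|_2\le C(\sqrt{d_*}+\sqrt{d'})$.*

Here $d_*\le d/2$ and $d'\le d$. It suffices to show that the number $\nu$ of vertices of degree above $d$ is at most $20N/d$. The Chernoff bound gives $\mathbb E\nu\le Ne^{-d/6}\le10N/d$.

If $d\ge12\log N$, then $\nu=0$ with probability at least $1-1/N$. Otherwise, note that changing one edge changes $\nu$ by at most $2$. The Efron–Stein inequality gives $\mathrm{Var}(\nu)\le4\sum_{i<j}p_{ij}\le Nd$. Hence $\mathbb P(\nu>20N/d)\le d^3/(100N)=O(N^{-1/2})$. ∎

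### A.2 Proof of Lemma 2

Property (i) is assumed. If $s_i(A)>\mu$, Weyl's inequality gives $s_i(A)\le2s_i(L)$. The sum in (ii) is thus at most $4\|L\|_F^2\le4d^2\le4d\mu^2$.

For (iii), we have $\|Lv\|\le d\|v\|_1/\sqrt N$ for every $v$, and $\|A^{t-1}e_i\|_1\le d^{t-1}$. Therefore

$$\|A^te_i\|\le\frac\mu2\|A^{t-1}e_i\|+\frac{d^t}{\sqrt N}.$$

For $t\le2h+2$ we have $d^t\le N/4$, so the last term is at most $d^{t/2}/2\le\mu^t/2$. Induction on $t$ gives (iii). ∎

### A.3 Proof of Lemma 3

Put $g=\mu^2/s_r^2(A)$. From (4) and (ii),

$$g\le\frac1{4\sqrt d},\qquad r\le4dg\le\sqrt d,\qquad\frac{g^{2h_j}}{\rho_j}\le8^{-h_j}.\tag{5}$$

The matrix $T$ is symmetric, $TU=0$, and $\|T\|_2\le1-1/d$. Both $\|T^te_i\|$ and $\|U^i\|$ are at most $\|A^te_i\|/s_r^t(A)$. Hence (iii) gives

$$\|T^te_i\|^2\le g^t\quad\text{and}\quad\|U^i\|^2\le g^t\qquad(1\le t\le2h+2).\tag{6}$$

We will use the following identities. If $S$ is a mask of density $\rho$, $X$ is fixed and $E=(S/\rho-I)X$, then

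$$\mathbb EE=0,\qquad\mathbb E[EE^\top]=(1/\rho-1)\,\mathrm{diag}(XX^\top).\tag{7}$$

*The initial block.* Let $H=U^\top S_0U$ and $\mathcal E_0=\{\|H/\rho_0-I\|_2\le1/2\}$. By (5)–(7),

$$\mathbb E\|H/\rho_0-I\|_F^2\le\frac1{\rho_0}\sum_i\|U^i\|^4\le\frac{rg^{2h+2}}{\rho_0}\le\frac1{16\sqrt d}.$$

Hence $\mathbb P(\mathcal E_0^c)\le1/\sqrt d$.

Condition on a mask $S_0$ in $\mathcal E_0$. The matrix $O=S_0UH^{-1/2}$ has orthonormal columns. So $\Psi=O^\top\Omega$ is an $r\times p$ standard Gaussian matrix, independent of $(I-OO^\top)\Omega$. Define

$$W_0=S_0\Omega\Psi^+H^{-1/2}.$$

Its columns lie in $\mathrm{span}(Y_0)$, and $U^\top W_0=I$ almost surely. The mean of the inverse Wishart distribution gives $\mathbb E\|\Psi^+\|_F^2=r/(p-r-1)\le1$. Since $\Omega\Psi^+=O+(I-OO^\top)\Omega\Psi^+$,

$$\mathbb E[\Omega\Psi^+(\Omega\Psi^+)^\top\mid S_0]=OO^\top+\mathbb E\|\Psi^+\|_F^2\,(I-OO^\top)\preceq I.$$

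Using $H^{-1}\preceq(2/\rho_0)I$ and averaging over $S_0$, we get

$$\mathbb E[W_0W_0^\top\mathbf 1_{\mathcal E_0}]\preceq(2/\rho_0)\,\mathbb ES_0=2I.\tag{8}$$

*The construction.* Suppose that on $\mathcal E_{j-1}$ we have a matrix $W_{j-1}$ with columns in $\mathrm{span}(Y_{j-1})$ and $U^\top W_{j-1}=I$. On this event, set

$$X_j=A^{t_j}W_{j-1}\Lambda^{-t_j}=U+Z_j,\qquad Z_j=T^{t_j}W_{j-1}\big(s_r(A)\Lambda^{-1}\big)^{t_j}.$$

Outside it, set $X_j=Z_j=0$. These matrices are independent of $S_j$. For $j<J$, define

$$E_j=(S_j/\rho_j-I)X_j,\qquad\eta_j=2^{-h_j}/12,\qquad\mathcal E_j=\mathcal E_{j-1}\cap\{\|U^\top E_j\|_2\le\eta_j\}.$$

On $\mathcal E_j$, let $W_j=(X_j+E_j)(I+U^\top E_j)^{-1}$. Then $U^\top W_j=I$. The columns of $W_j$ lie in $\mathrm{span}(Y_j)$, because $X_j+E_j=S_jX_j/\rho_j$. So the construction continues.

*The covariance.* Let

$$\Sigma_j=\mathbb E[Z_jZ_j^\top],\qquad\Delta_j=(1/\rho_j-1)\,\mathrm{diag}(\mathbb E[X_jX_j^\top]).$$

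Since $\|s_r(A)\Lambda^{-1}\|_2\le1$, (8) gives $\Sigma_1\preceq2T^{2t_1}$. On $\mathcal E_j$, the matrix $Z_{j+1}$ equals $T^{t_{j+1}}(Z_j+E_j)$ multiplied on the right by a matrix of norm at most $(1-\eta_j)^{-1}$. Outside $\mathcal E_j$, it is zero. In both cases,

$$Z_{j+1}Z_{j+1}^\top\preceq(1-\eta_j)^{-2}\,T^{t_{j+1}}(Z_j+E_j)(Z_j+E_j)^\top T^{t_{j+1}}.$$

Taking expectations with (7) gives

$$\Sigma_{j+1}\preceq(1-\eta_j)^{-2}\,T^{t_{j+1}}(\Sigma_j+\Delta_j)T^{t_{j+1}}.\tag{9}$$

By (3), $\sum_j\eta_j\le1/4$, so $\prod_j(1-\eta_j)^{-2}\le2$. We iterate (9), using $\Delta_l\preceq\|\Delta_l\|_2I$ and the fact that the even powers of $T$ decrease:

$$\Sigma_j\preceq4T^{2(t_1+\dots+t_j)}+2\Big(\sum_{1\le l<j}\|\Delta_l\|_2\Big)T^{2t_j}.\tag{10}$$

We now prove by induction that

$$\|\Delta_j\|_2\le8^{-h_j}/d.\tag{11}$$

If this holds for all $l<j$, the sum in (10) is at most $3/d$. This gives the covariance bound of the lemma at index $j$, and in particular $\Sigma_j\preceq5T^{2t_j}$. By (6),

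$$\mathbb E\|X_j^i\|^2\le2\|U^i\|^2+2(\Sigma_j)_{ii}\le12g^{t_j}.$$

Since $t_j\ge2h_j+2$, (5) yields $\|\Delta_j\|_2\le12g^2\,8^{-h_j}\le8^{-h_j}/d$. This completes the induction.

*The failure probability.* By (7), $\mathbb E\|U^\top E_j\|_F^2=\mathrm{tr}(U^\top\Delta_jU)\le r\|\Delta_j\|_2$. Markov's inequality and (11) give

$$\mathbb P(\mathcal E_{j-1}\setminus\mathcal E_j)\le144\cdot2^{-h_j}\,r/d.$$

Summing with (3) and using $r\le\sqrt d$, we obtain $\mathbb P(\mathcal E_{J-1}^c)\le C/\sqrt d$. ∎

### A.4 Proof of Lemma 4

Write $I-UU^\top=\Pi_1+\Pi_2$, where $\Pi_2$ projects on the eigenvectors of $A$ whose eigenvalues have modulus at most $\mu$. Both projections commute with $T$. Let $u_j=\mathrm{tr}(\Pi_1\Sigma_j)$ and $v_j=\mathrm{tr}(\Pi_2\Sigma_j)$.

By (ii), $\mathrm{tr}(\Pi_1T^2)\le4dg\le\sqrt d$. Lemma 3 then gives

$$u_j\le\sqrt d\,\Big(4(1-1/d)^{2(t_1+\dots+t_j)-2}+6/d\Big).$$

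Thus $u_j\le5\sqrt d$ for all $j$. Since $t_1+\dots+t_J-1\ge J\ge d\log N$, we also have $u_J\le\sqrt d\,(4N^{-2}+6/d)\le7/\sqrt d$.

To bound $v_j$, note that $\mathbb E\|X_j\|_F^2\le r+u_j+v_j$. Hence

$$\mathrm{tr}(\Sigma_j+\Delta_j)\le(r+u_j+v_j)/\rho_j.$$

We also have $\|\Pi_2T\|_2^2\le g$. For $1\le j<J$, we have $t_{j+1}\ge2h_j+1$ and $h_j\ge1$. So (9) and (5) give

$$v_{j+1}\le\frac{2g^{t_{j+1}}}{\rho_j}(r+u_j+v_j)\le\frac g4\big(6\sqrt d+v_j\big)\le\frac12+\frac{v_j}4.$$

As $v_1\le2N$, it follows that $v_J\le2/3+2N\cdot4^{-(J-1)}\le1$. Finally,

$$\mathbb E\|TZ_J\|_F^2\le u_J+gv_J\le8/\sqrt d.\qquad∎$$

### A.5 Proof of Theorem 5

By (ii), $\ell\le\sqrt d$. Let $r$ be the largest index in $\{1,\dots,\ell\}$ with $s_{r+1}(A)\le(1-1/d)s_r(A)$, and let $r=0$ if there is none. Then

$$s_{r+1}(A)\le(1-1/d)^{-\ell}s_{\ell+1}(A)\le2s_{\ell+1}(A).$$

If $r=0$, this already proves the theorem.

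Otherwise (4) holds. By Lemmas 3 and 4, with probability at least $1-C/\sqrt d$, the event $\mathcal E_{J-1}$ occurs and $\|TZ_J\|_F\le1$. Since $S_J=I$, the columns of

$$A^2(U+Z_J)\Lambda^{-1}=U\Lambda+A^2Z_J\Lambda^{-1}$$

lie in $\mathrm{span}(Q)$. As $U^\top Z_J=0$, it follows that

$$\|(I-QQ^\top)U\Lambda\|_2\le\|A^2Z_J\Lambda^{-1}\|_2\le s_{r+1}(A)\|TZ_J\|_2\le s_{r+1}(A).$$

Finally $\|A-U\Lambda U^\top\|_2=s_{r+1}(A)$, so $\|(I-QQ^\top)A\|_2\le2s_{r+1}(A)\le4s_{\ell+1}(A)$. ∎

### A.6 Proof of Theorem 6

We first allow any $\kappa\le\sqrt D$. Write $\sigma_i=s_i(M)/\sqrt{mn}$ and $P=\hat U\hat U^\top$.

*Column sampling.* Each entry of $M_{(B)}M_{(B)}^\top/m$ is an average of $m$ numbers in $[0,1]$ sampled without replacement. Its variance is at most $1/m$. Hence

$$\mathbb E\left\|\frac{M_{(B)}M_{(B)}^\top}{m^2}-\frac{MM^\top}{mn}\right\|_F^2\le\frac1m.$$

With probability at least $1-m^{-1/2}$, this Frobenius norm is at most $m^{-1/4}\le1/D$. In that case, for every $i$ and whatever the projection $P$,

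$$\left|\frac{s_i(M_{(B)})}m-\sigma_i\right|\le D^{-1/2},\qquad\frac{\|(I-P)M\|_2}{\sqrt{mn}}\le\frac{\|(I-P)M_{(B)}\|_2}m+D^{-1/2}.\tag{12}$$

*Trimming.* Let $N=2m$, $d=4D$, $\mu=2c_0\sqrt d$ and $L=\mathrm{sym}(\delta M_{(B)})$. We apply Lemma 1 twice. With probability $1-O(m^{-1/2})$,

$$\|A-L\|_2\le\mu/2,\qquad\|\delta^{-1}\bar G-M\|_2\le2c_0\sqrt{mn/D}.\tag{13}$$

We have $(2h+2)\log d=O(\log^2d+\log d\,\log\log N)$. The assumed range of $D$ therefore ensures $d^{2h+2}\le N/4$. By Lemma 2, $A$ is admissible.

*The subspace.* Each singular value of $\delta M_{(B)}$ appears twice in $L$. By (12) and (13), both $s_{2i-1}(A)$ and $s_{2i}(A)$ equal $D\sigma_i+O(\sqrt D)$. Also $2d^{1/4}\mu=O(D^{3/4})$. For $c_1$ large enough and $\ell\ge1$, we thus have $s_{2\ell}(A)\ge2d^{1/4}\mu$. Theorem 5, applied at index $2\ell$, gives with probability $1-C/\sqrt D$

$$\|(I-QQ^\top)L\|_2\le4s_{2\ell+1}(A)+\mu/2\le4D\sigma_{\ell+1}+C\sqrt D.$$

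This bound is trivially true when $\ell=0$.

Since $\mathrm{span}(Q)\subset\mathrm{span}(\hat U)\oplus\mathbb R^m$, the left side is at least $\delta\|(I-P)M_{(B)}\|_2$. By (12),

$$\|(I-P)M\|_2\le4s_{\ell+1}(M)+C\sqrt{mn/D}.\tag{14}$$

*Truncation.* Let $\tilde M=\delta^{-1}P\bar G$. By (13), $\|M-\tilde M\|_2$ obeys the bound (14) with a larger $C$. When $\kappa=k$, we have $\ell\le k$, and the theorem follows from

$$\|M-\hat M^{(k)}\|_2\le\|M-\tilde M\|_2+s_{k+1}(\tilde M)\le2\|M-\tilde M\|_2+s_{k+1}(M).\qquad∎$$

### A.7 Proof of Corollary 7

Since $\sum_i\sigma_i^2\le1$, we have $\sigma_{\kappa+1}\le D^{-1/4}$. So (14) gives $\|(I-P)M\|_2^2\le Cmn/\sqrt D$.

Let $X^*=PM^{(k)}$. The row spaces of $M^{(k)}$ and $M-M^{(k)}$ are orthogonal, hence

$$\|M-X^*\|_F^2=\|M-M^{(k)}\|_F^2+\|(I-P)M^{(k)}\|_F^2\le\|M-M^{(k)}\|_F^2+Ckmn/\sqrt D.$$

For any $X$ with $PX=X$, the difference $\|M-X\|_F^2-\|\tilde M-X\|_F^2$ equals $2\langle\tilde M-PM,X\rangle$ plus a term independent of $X$. The matrix $\hat M^{(k)}$ satisfies $P\hat M^{(k)}=\hat M^{(k)}$ and minimizes $\|\tilde M-X\|_F$ over matrices of rank at most $k$. Therefore

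$$\|M-\hat M^{(k)}\|_F^2-\|M-X^*\|_F^2\le2\sqrt{2k}\,\|\tilde M-PM\|_2\,\|\hat M^{(k)}-X^*\|_F.$$

By (13), $\|\tilde M-PM\|_2\le C\sqrt{mn/D}$. Moreover $\|X^*\|_F\le\sqrt{mn}$ and $\|\hat M^{(k)}\|_F\le\sqrt{mn}+\sqrt k\,\|\tilde M-PM\|_2\le C\sqrt{mn}$. The right side is thus at most $Cmn\sqrt{k/D}$. ∎

### A.8 Proof of Theorem 9

Let $w=\theta^2/(1-\theta^2)$. Let $\Gamma_V$ be the adjacency matrix of the subgraph induced by $V$, padded with zeros. On the event of Lemma 1, every $V$ with $|V|\le n/\sqrt D$ satisfies

$$\|\Gamma_V\|_2\le2c_0\sqrt D+\delta|V|\le(2c_0+1)\sqrt D.$$

For $c$ small enough, $w\|\Gamma_V\|_2\le1/2$. The non-negative matrix $R_V=\sum_{t\ge0}w^t\Gamma_V^t$ then has $\|R_V\|_2\le2$.

For (a), we use the information percolation bound.

**Proposition 11 ([AB20])** *Give the vertices of a finite graph independent uniform signs $\xi_a$. Given the signs, give its edges independent labels $y_{ab}=\pm1$ of means $\theta\xi_a\xi_b$. Then $\mathbb E\big[\mathbb E[\xi_a\xi_b\mid y]^2\big]$ is at most the probability that $a$ and $b$ are connected when each edge is kept independently with probability $\theta^2$.*

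By the Cauchy–Schwarz inequality and a union bound over paths, $q_{ab}\le(R_V)_{ab}$. The sum over $V_1\times V_2$ is at most $2\sqrt{|V_1||V_2|}$, which proves (a).

For (b), write $y_{ij}\xi_i\xi_j=\theta+\sqrt{1-\theta^2}\,\chi_{ij}$. The $\chi_e$ are independent and centered, with variance one. A path estimator with coefficients $c_\pi$ satisfies

$$f_{ab}\,\xi_a\xi_b=\sum_\pi c_\pi\prod_{e\in\pi}\big(\theta+\sqrt{1-\theta^2}\,\chi_e\big).$$

Its mean is $\sum_\pi c_\pi\theta^{|\pi|}$. No self-avoiding path from $a$ to $b$ contains another one, so the monomial $\prod_{e\in\pi}\chi_e$ arises only from the term $\pi$. Hence $\mathbb E[f_{ab}^2]\ge\sum_\pi c_\pi^2(1-\theta^2)^{|\pi|}$. The Cauchy–Schwarz inequality gives $q_{ab}\le\sum_\pi w^{|\pi|}$.

Cut the schedule into $z\le1+4K\sqrt D/n$ consecutive pieces of at most $n/(2\sqrt D)$ edges each. Their vertex sets $V(1),\dots,V(z)$ have size at most $n/\sqrt D$. A path that respects the schedule is a concatenation of possibly empty walks in $V(1),\dots,V(z)$, in this order. Summing over both endpoints,

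$$\sum_{a,b}q_{ab}\le\mathbf 1^\top R_{V(1)}\cdots R_{V(z)}\mathbf 1\le2n\cdot2^z.$$

Dividing by $n^2$ proves (b). ∎

## B Community detection

MSI applies directly to a sparse graph. Consider $n$ vertices split into two communities of equal size, encoded by $\xi\in\{\pm1\}^n$. Edges appear independently, with probability $a/n$ inside a community and $b/n$ across.

**Corollary 12** *Let $a,b>0$ be constants with $(a-b)^4\ge C(a+b)^3$, and let $n$ be large. With probability $1-O((a+b)^{-1/2})$, one can compute in $O((a+b)n)$ operations a partition that misclassifies a fraction $O((a+b)/(a-b)^2)$ of the vertices.*

**Proof:** Let $G$ be the graph, $d=2\max(a,b)$, $A=\mathrm{Trim}(G,d)$, $\mu=2(c_0+1)\sqrt d$, and

$$L=\frac{(a+b)\mathbf 1\mathbf 1^\top+(a-b)\xi\xi^\top}{2n}.$$

Since $\|L-\mathbb EG\|_2=a/n$, Lemma 1 gives $\|A-L\|_2\le\mu/2$. By Lemma 2, $A$ is admissible. We have $s_3(A)\le\mu/2$, and the assumption gives $s_2(A)\ge|a-b|/2-\mu/2\ge2d^{1/4}\mu$.

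Let $Q=\mathrm{MSI}(A,d,5)$. By Theorem 5, $\|QQ^\top A-L\|_2\le3\mu$. The matrix $R=(I-\mathbf 1\mathbf 1^\top/n)QQ^\top A$ is therefore within $3\mu$ of $(a-b)\xi\xi^\top/(2n)$ in operator norm. It has rank at most five and is available in factored form. By §3.4, computing $R$ and its top left singular vector $v$ takes $O(dn)$ operations.

We have $s_1(R)\ge|a-b|/4$ and $\|(I-\xi\xi^\top/n)R\|_2\le3\mu$. So the component of $v$ orthogonal to $\xi$ has norm at most $12\mu/|a-b|$. For a suitable sign of $v$, this gives $\|v-\xi/\sqrt n\|^2=O(d/(a-b)^2)$. We classify the vertices by the signs of $v$. Each misclassified vertex contributes at least $1/n$ to this squared distance, which proves the claim. ∎
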